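\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Approximation of manifolds by GMRA]{Approximation of Manifolds by
Geometric Multi-Resolution Analysis: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Geometric Multi-Resolution Analysis replaces a $d$-dimensional manifold in
$\R^D$, on each cell of size $2^{-j}$, by its least squares $d$-plane. A theorem
of Allard, Chen and Maggioni says that for a $\mathcal{C}^{1+\alpha}$ manifold
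the error on a cell is $O(2^{-(1+\alpha)j})$ in every $L^p$. Its proof rests on
a separate spectral analysis of local covariance matrices. In this paper we
obtain the estimate from Taylor's formula, Chebyshev's inequality and the volume
of a slab. The hypotheses, the rate and the range of $p$ are the original ones.
The curvature constant is the original one multiplied by an explicit factor, and
we show by examples that the inequality is false without such a factor.
\end{abstract}

\maketitle

\section{Introduction}

We give an elementary proof of the approximation theorem for Geometric
Multi-Resolution Analysis (GMRA) of Allard, Chen and Maggioni
\cite[Theorem 2.3]{ACM}. A GMRA cuts a $d$-dimensional set $\M\subseteq\R^D$,
carrying a probability measure $\mu$, into cells of size $2^{-j}$, and projects
each cell onto the $d$-plane fitted to it by principal component analysis. The
theorem asserts that on a $\mathcal{C}^{1+\alpha}$ manifold the error on a cell
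is $O(2^{-(1+\alpha)j})$ in $L^p$ for all $p>0$, with a constant given by
curvature when $\alpha=1$. The difficulty is in the range $p>2$: the plane is
fitted in the mean, and has to be shown to be close to the whole cell. Two lines
of earlier work bear on this: (a) local principal component analysis;
(b) comparison of norms on polynomials.

{\bf Local principal component analysis}.
Measuring the distance from a set to its best planes at all scales is a theme of
geometric measure theory \cite{Jones,DS}. The proof in \cite{ACM} takes two
facts from the covariance calculations of Little, Maggioni and Rosasco
\cite{LMR}: that the principal plane is nearly parallel to a tangent plane, and
a bound for the $(d+1)$-st eigenvalue. It then interpolates between $L^2$ and
$L^\infty$. Maggioni, Minsker and Strawn \cite[Theorem 7]{MMS} prove a
non-asymptotic uniform bound near a $\mathcal{C}^2$ manifold, allowing noise, in
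an analysis built on volume and eigenvalue estimates in terms of the reach. Liao
and Maggioni \cite[Appendix A.2]{LM} obtain the $L^2$ rate on each cell for
H\"older classes from Taylor expansion; our argument for $p\le2$ is this same
standard one. For expansions of the local covariance in terms of curvature, and
for angle estimates by matrix perturbation, see \cite{AKP,LON}.

{\bf Comparison of norms on polynomials}.
A polynomial which is small on a fixed fraction of a ball is small on all of it.
This is the Remez-type inequality of Brudnyi and Ganzburg \cite{BG}, of which we
reprove a crude form in degree one. Using such a fact to pass from mean to
uniform approximation is classical, for instance in Campanato's theory
\cite{Ca}. In manifold estimation, Aamari and Levrard \cite{AL} combine least
squares optimality with a comparison of polynomial norms to estimate tangent
spaces, curvature and the manifold itself from samples. Theirs is the closest
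method to ours that we know.

In this paper the comparison of norms is applied directly to the displacement of
a point from the fitted plane, which is an affine map. Suppose the cell lies
within distance $h$ of a tangent plane. The fitted plane does at least as well
in mean square, so the displacement has $L^2$ norm at most $h$ on the cell, and
at most $2h$ on the corresponding piece of the tangent plane. There it is an
affine function of $d$ variables, hence $O(h)$ everywhere on that piece.
Returning to the cell costs another $h$. The argument needs no eigenvalue
estimate, spectral gap, angle between subspaces or interpolation, and it treats
all $\alpha\in(0,1]$ at once.

One part of the statement has to be corrected. For $\alpha=1$ the constant
printed in \cite{ACM} is the minimum of two curvatures $\kappa_1,\kappa_2$, with
no further factor. Read literally, that inequality fails for every $p>2$ on a
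uniformly weighted circle, so we do not prove it in that form. We prove it with
an explicit factor depending on $d$ and on the constants of the decomposition
into cells, and with $\kappa_1$ taken in a form independent of the normal frame.
A dependence on the distortion of $\mu$ is anticipated in the discussion
following the theorem in \cite{ACM}, although it is absent from the formulas.

The theorem is stated in Sec.~\ref{s:gmra}. The examples in
Sec.~\ref{s:examples} show that each correction is needed, and
Sec.~\ref{s:future} lists two questions. The proofs are in the Appendix, where
Sec.~\ref{s:main} contains the entire proof of the theorem.

\section{Geometric Multi-Resolution Analyses of manifolds}\label{s:gmra}

Throughout, $\M\subseteq\R^D$ is a compact $d$-dimensional submanifold of class
$\mathcal{C}^{1+\alpha}$, $0<\alpha\le1$, and $\mu$ is a probability measure
absolutely continuous with respect to its volume measure $\vol$. As in
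\cite{ACM}, $\alpha=1$ means $\mathcal{C}^2$. We write $B^\M_s(y)$ for geodesic
balls, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the
operator and Frobenius norms, and $\omega_d$ for the volume of the unit ball of
$\R^d$.

\subsection{Tree decomposition and local planes}
At each scale $j\ge0$, a tree decomposition \cite[Definition 2.1]{ACM} provides
disjoint open cells $C_{j,k}$ which cover $\M$ up to a $\mu$-null set and refine
the previous scale. For some points $a_{j,k}$ and constants $c_1,m_\pm>0$ they
satisfy
\begin{gather}
B^\M_{c_12^{-j}}(a_{j,k})\subseteq C_{j,k}\subseteq B^\M_{2^{-j}}(a_{j,k}),
\label{e:balls}\\
m_-2^{-dj}\le\mu(C_{j,k})\le m_+2^{-dj}.\label{e:mass}
\end{gather}
The index $(j,x)$ refers to the cell of scale $j$ containing $x$; on the
boundary between cells, any adjacent one may be used. Let $\mu_{j,x}$ be $\mu$
conditioned on $C_{j,x}$, with mean $c_{j,x}$ and covariance $\cov_{j,x}$. Let
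$P_{j,x}$ be the orthogonal projection onto the span of $d$ leading eigenvectors
of $\cov_{j,x}$, ties being broken arbitrarily. The GMRA consists of the maps
\[
P_{\M_j}(z)=c_{j,z}+P_{j,z}(z-c_{j,z}),\qquad
Q_{\M_{j+1}}=P_{\M_{j+1}}-P_{\M_j}.
\]
We use only the basic property of principal components: \emph{the plane
$c_{j,x}+P_{j,x}\R^D$ minimizes the mean squared distance, under $\mu_{j,x}$,
among affine $d$-planes.} Indeed, for the plane through $b$ with orthogonal
projection $P'$ this mean is $\Tr((I-P')\cov_{j,x})+|(I-P')(c_{j,x}-b)|^2$. The
quantity to be estimated is
\[
\Err_{j,p}(x):=\big\|\,|z-P_{\M_j}(z)|\,\big\|_{L^p(C_{j,x},\,d\mu_{j,x}(z))},
\qquad 0<p\le\infty .
\]

\subsection{Local coordinates, curvature and distortion}\label{s:coord}
Fix $x\in\M$, take it as the origin, and identify $T_x\M$ with $\R^d$. Near $x$
the manifold is a graph $z(u)=u+F(u)$ over a closed ball $U\subseteq\R^d$
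centered at $0$. Here $F\in\mathcal{C}^{1+\alpha}(U)$ takes values in the normal
space at $x$, and $F(0)=0$, $DF(0)=0$. If $\alpha<1$ we set
\[
\kappa_1(x):=\frac1{1+\alpha}\,\sup_{u\ne u'\in U}
\frac{\|DF(u)-DF(u')\|}{|u-u'|^\alpha}.
\]
If $\alpha=1$ we let $H_w$ be the Hessian of $\langle w,F\rangle$ at $0$ and
set, with $w$ ranging over unit normal vectors,
\begin{align*}
\kappa_1(x)&:=\frac12\max_w\|H_w\|,\\
\kappa_2^2(x)&:=\frac{d(d+1)}{4(d+2)(d+4)}\,
\max_w\Big[\|H_w\|_F^2-\frac{(\Tr H_w)^2}{d+2}\Big].
\end{align*}

Let $j$ be large, put $r=2^{-j}$, and write $a_{j,x}=z(a)$. The projection
$z\mapsto u$ does not increase distances, so $C_{j,x}$ lies over the ball
$B=\{|u-a|\le r\}$, and $B\subseteq\{|u|\le2r\}\subseteq U$. We denote by $\nu$
the law of $u$ under $\mu_{j,x}$, by $\lambda$ the uniform probability measure
on $B$, and by $\|\cdot\|_p$ the $L^p(\nu)$ norm. With $P=P_{j,x}$, the error is
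\[
e(u):=(I-P)(z(u)-c_{j,x}),\qquad \Err_{j,p}(x)=\|e\|_p .
\]

\begin{defn}
A number $A\ge1$ is a {\bf distortion bound} at $x$ if, as $j\to\infty$,
\begin{equation}\label{e:dist}
\nu(E)\le A\lambda(E)+o(1)\quad\text{uniformly over Borel sets }E\subseteq B.
\end{equation}
\end{defn}

The existence of such a bound is not an additional hypothesis.

\begin{lem}\label{l:dist}
The number $c_1^{-d}m_+/m_-$ is a distortion bound at every $x$. Even if
\eqref{e:mass} is not assumed, $c_1^{-d}$ is a distortion bound at $\mu$-almost
every $x$.
\end{lem}

\subsection{Approximation for manifolds}

\begin{thm}\label{t:main}
Let $\{P_{\M_j},Q_{\M_{j+1}}\}$ be a GMRA for $(\M,\mu)$, let $x\in\M$, and let
$A$ be a distortion bound at $x$, for instance $A=c_1^{-d}m_+/m_-$. There is
$j_0=j_0(x)$ such that, for all $j\ge j_0$ and $0<p\le\infty$,
\begin{equation}\label{e:main}
\begin{aligned}
\Err_{j,p}(x)&=\Big\|\,\Big|z-P_{\M_{j_0}}(z)-\sum_{l=j_0}^{j-1}
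Q_{\M_{l+1}}(z)\Big|\,\Big\|_{L^p(C_{j,x},\,d\mu_{j,x}(z))}\\
&\le\kappa\,2^{-(1+\alpha)j}+o(2^{-(1+\alpha)j}).
\end{aligned}
\end{equation}
The remainder does not depend on $p$, and one may take
\begin{itemize}
\item[(a)] $\kappa=\kappa_1(x)$, if $p\le2$;
\item[(b)] $\kappa=21\,dA\,\kappa_1(x)$, for every $p$;
\item[(c)] $\kappa=\min(\kappa_1(x),\sqrt A\,\kappa_2(x))$, if $\alpha=1$ and
$p\le2$;
\item[(d)] $\kappa=71\,dA\,\min(\kappa_1(x),\kappa_2(x))$, if $\alpha=1$, for
every $p$.
\end{itemize}
\end{thm}

Parts (b) and (d) are the theorem of \cite{ACM}, for $\alpha<1$ and $\alpha=1$
respectively, with the missing factor supplied. Curvature is evaluated at $x$,
which implies the bound with its supremum over the cell. In \cite{ACM} the
maximum defining $\kappa_1$ runs only over the vectors of an unspecified
orthonormal normal frame. This agrees with our $\kappa_1$ when the frame
contains a maximizing $w$, in particular for hypersurfaces. In an arbitrary
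frame our $\kappa_1$ is at most $\sqrt{D-d}$ times that one, by the
Cauchy--Schwarz inequality, so the theorem holds there with this extra factor.

Condition \eqref{e:mass} is used only in Lemma \ref{l:dist}. If one drops it and
allows any absolutely continuous $\mu$ charging the cells, then (a) still holds
at every point, and (b)--(d) hold $\mu$-almost everywhere with $A=c_1^{-d}$.
Exceptional points then do occur (Sec.~\ref{s:torus}). Manifolds with
$\mathcal{C}^{1+\alpha}$ boundary are covered after doubling the bounds in Lemma
\ref{l:dist}: they are locally contained in graphs, and small balls keep
asymptotically at least half of their volume.

The lemma and the theorem are proved in Sec.~\ref{s:main}.

\subsection{The leading term of the error}
The next statement plays no part in the proof of Theorem \ref{t:main}. It
identifies the error to leading order, and so lets us test constants. Let
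$L\phi$ be the best approximation in $L^2(\nu)$ of a function $\phi$ on $B$ by
an affine function of $u$. When $\alpha=1$, put
\[
v=\frac{u-a}r,\qquad q(v)=\frac12D^2F(0)(v,v),\qquad
\bar q=\int_B q(v)\,d\lambda .
\]

\begin{prop}\label{p:lead}
Let $A\ge1$. At any scale at which the coordinates of Sec.~\ref{s:coord} apply
and $\nu(E)\le A\lambda(E)+\frac14$ for all Borel $E\subseteq B$, we have
\begin{equation}\label{e:lead}
\sup_B|e-(F-LF)|\le C\,r^{1+2\alpha},
\end{equation}
with $C$ depending only on $F$, $d$ and $A$. If $\alpha=1$ and $1$ is a
distortion bound at $x$, then $e=r^2(q(v)-\bar q)+o(r^2)$ uniformly on $B$.
\end{prop}

The case $A=1$ is that of cells which are asymptotically uniformly weighted
balls of radius $2^{-j}$. There (c) gives exactly $\min(\kappa_1,\kappa_2)$ for
$p\le2$, and the proposition gives $2\kappa_1$ for $p=\infty$, because
$|q|\le\kappa_1$. This recovers both endpoint constants in the appendix of
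\cite{ACM}.

\section{Examples}\label{s:examples}

\subsection{The uniform circle}
Let $\M$ be a circle of length $2$, with normalized arc length, cut at scale $j$
into $2^j$ equal arcs. Then $c_1=m_\pm=A=1$, $\kappa_1=\pi/2$ and
$\kappa_2=\pi/\sqrt{45}$. By Proposition \ref{p:lead}, for finite $p$,
\[
\lim_{j\to\infty}4^j\Err_{j,p}(x)
=\frac\pi2\Big(\int_0^1\big|v^2-\tfrac13\big|^p\,dv\Big)^{1/p}.
\]
The right side equals $\kappa_2$ at $p=2$ and is strictly increasing in $p$. So
(c) is attained, and \emph{the constant $\min(\kappa_1,\kappa_2)$ fails for
every $p>2$}.

Now place the circle in $\R^{13}$, with twelve orthonormal normals $w_i$ making
equal angles with the curvature vector. Then
$\frac12\max_i\|H_{w_i}\|=\pi/\sqrt{48}<\pi/\sqrt{45}$. Hence $\kappa_1$ cannot
be computed in an arbitrary frame, even for $p=2$.

\subsection{A weighted circle}
Keep the same cells, fix a point $x$ which is never an endpoint, and choose
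scales $j_1<j_2<\cdots$ with $j_{n+1}-j_n\to\infty$. Up to normalization, give
$\mu$ the density $1$ outside $C_{j_1,x}$ and $1+v^2$ on
$C_{j_n,x}\setminus C_{j_{n+1},x}$, where $v$ is the rescaled coordinate at
scale $j_n$. Then \eqref{e:mass} holds. Along these scales the law of $v$ tends
to $\frac38(1+v^2)\,dv$ on $[-1,1]$. This law is even, and under it $v^2$ has
variance $\frac9{35}-\frac4{25}=\frac{17}{175}$. By \eqref{e:lead},
\[
4^{j_n}\Err_{j_n,2}(x)\to\frac\pi2\sqrt{\frac{17}{175}}
>\frac\pi2\sqrt{\frac4{45}}=\kappa_2 .
\]
Thus the factor $\sqrt A$ in (c) cannot be omitted.

\subsection{A torus}\label{s:torus}
Fix $\alpha\in(0,1]$ and $2<p<\infty$. We show that no constant independent of
$\mu$ is possible in \eqref{e:main}, and that without \eqref{e:mass} the rate
itself can fail at a point.

Let $\Gamma$ be a simple closed $\mathcal{C}^{1+\alpha}$ plane curve of length
$1$ which, near the point $o$ of arc length parameter $\frac13$, is the graph of
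$|t|^{1+\alpha}$ with vertex $o$. Take $\M=\Gamma\times\Gamma$ and $x=(o,o)$,
with the dyadic squares in arc length as cells. In the variable $y=u/r$, for
large $j$, the cell $C_{j,x}$ covers the disc $|y|\le\frac14$. The first
component of $F$ is $r^{1+\alpha}\phi(y)$, with $\phi(y)=|y_1|^{1+\alpha}$.

For a probability measure $\eta$ on $\{|y|\le2\}$ not carried by a line, let
$R(\eta)$ be the $L^p(\eta)$ norm of the residual of $\phi$ after least squares
affine approximation in $L^2(\eta)$. By the normal equations, $R$ is weakly
continuous on such measures. It is also unbounded. To see this, let $s=\frac15$
and consider the points
\[
(s,0),\quad(-s,0),\quad(0,\epsilon s),\quad(0,s),
\]
with masses $m_1=m_2=m_3=(1-\epsilon^2)/3$ and $m_4=\epsilon^2$. Up to a scalar,
their only affine dependence is
$\gamma=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,-1,\epsilon)$. The residual is
orthogonal to affine functions, so its values are $b\gamma_i/m_i$ for some $b$.
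Pairing with $\gamma$ gives $b\sum_i\gamma_i^2/m_i=(1-\epsilon)s^{1+\alpha}$. As
$\epsilon\to0$ we get $b\to\frac2{11}s^{1+\alpha}$, and the fourth point alone
gives $R\ge b\,\epsilon^{2/p-1}\to\infty$.

For each $n$ choose such a measure $\eta_n$ with $R(\eta_n)>n+1$. Approximate
it, up to normalization, by a continuous density $0<\psi_n\le1$ made of four
narrow bumps and a very small constant. Give $\mu$ a density proportional to
$\psi_n(2^{j_n}u)$ on $C_{j_n,x}\setminus C_{j_{n+1},x}$, and to $1$ outside
$C_{j_1,x}$. At scale $j_n$ we have $\nu\le A_n\lambda$, with $A_n$ depending
only on $\psi_n$. If the approximations are close enough and the $j_n$ increase
fast enough, then at scale $j_n$ the law of $y$ has $R>n+1$, and the right side
of \eqref{e:lead} is at most $r^{1+\alpha}$. Therefore
\[
\Err_{j_n,p}(x)\ge n\,2^{-(1+\alpha)j_n},
\]
and the rate fails at $x$, although $\mu$ has a bounded density. If instead we
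use a single $\psi_N$ at all the scales $j_n$, then \eqref{e:mass} holds and
$\limsup_j2^{(1+\alpha)j}\Err_{j,p}(x)\ge N$. Here $N$ is arbitrary, while the
manifold and the cells are fixed.

\section{Future work}\label{s:future}
\begin{itemize}
\item {\bf Best constants}. We have not optimized the factor in (b).
Proposition \ref{p:lead} turns its true growth in $d$ and $A$ into an extremal
problem for linear regression.
\item {\bf Samples}. In the proof of (b), the measure only needs to give little
mass to thin slabs. This makes sense for empirical measures, and may shorten
parts of the finite sample analysis in \cite{MMS}.
\end{itemize}

\section{Appendix}

\subsection{The approximation theorem}\label{s:main}

\begin{proof}[Proof of Lemma \ref{l:dist}]
Since $\M$ is compact and $\mathcal{C}^1$, \eqref{e:balls} gives
$\vol(C_{j,k})\ge(1-o(1))\,\omega_dc_1^dr^d$ uniformly in $k$. Also, over $B$
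the measure $\vol$ is $(1+o(1))\,\omega_dr^d\lambda$.

Let $E\subseteq\M$ be compact. The cells meeting $E$ are disjoint and lie within
distance $2r$ of it. Summing the upper bound in \eqref{e:mass} over them and
letting $j\to\infty$ gives $\mu(E)\le m_+\vol(E)/(\omega_dc_1^d)$. This extends
to Borel sets by regularity. Dividing by $\mu(C_{j,x})\ge m_-r^d$ proves the
first claim.

For the second, $\mu$-almost every $x$ is a Lebesgue point of $d\mu/d\vol$ with
positive value. At such a point
$\mu_{j,x}(E)=\vol(E)/\vol(C_{j,x})+o(1)$, uniformly over $E\subseteq C_{j,x}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The equality in \eqref{e:main} holds because the sum telescopes. Choose $j_0$ so
that for $j\ge j_0$ the coordinates of Sec.~\ref{s:coord} apply and the $o(1)$
in \eqref{e:dist} is at most $\frac14$. Write $z=\tau+f$, where
$\tau(u)=z(a)+Dz(a)(u-a)$ parametrizes the tangent plane at $z(a)$. By Taylor's
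formula,
\[
h:=\sup_B|f|\le\kappa_1r^{1+\alpha}+o(r^{1+\alpha}),
\]
and if $\alpha=1$ then $f=r^2q(v)+o(r^2)$ uniformly on $B$, where $v=(u-a)/r$
and $q(v)=\frac12D^2F(0)(v,v)$.

\smallskip
(a) The plane $\tau(\R^d)$ competes in the least squares problem. So for
$p\le2$,
\[
\|e\|_p\le\|e\|_2\le\|f\|_2\le h .
\]

(b) We claim that every affine map $\ell:\R^d\to\R^D$ satisfies
\begin{equation}\label{e:affine}
\sup_B|\ell|\le10\,dA\,\|\ell\|_2 .
\end{equation}
We may assume $\sigma:=\|D\ell\|>0$. Let $t=2\|\ell\|_2$ and
$E=\{u\in B:|\ell(u)|\le t\}$. Chebyshev's inequality gives $\nu(E)\ge\frac34$,
so $\lambda(E)\ge1/(2A)$. On the other hand, a line in the direction most
stretched by $D\ell$ meets $E$ in length at most $2t/\sigma$. By Fubini's
theorem,
\[
\frac1{2A}\le\lambda(E)\le
\frac{(2t/\sigma)\,\omega_{d-1}r^{d-1}}{\omega_dr^d}\le\frac{d\,t}{\sigma r},
\]
where $\omega_d\ge2\omega_{d-1}/d$ because the ball contains the double cone
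over its equatorial disc. Every point of $B$ is within $2r$ of a point of $E$.
Hence $\sup_B|\ell|\le t+2\sigma r\le5\,dA\,t$, which is \eqref{e:affine}.

Apply this to the affine map $\ell=(I-P)(\tau-c_{j,x})$. Since
$|e-\ell|=|(I-P)f|\le h$, part (a) gives $\|\ell\|_2\le2h$. Therefore
\[
\|e\|_p\le\sup_B|\ell|+h\le21\,dA\,h .
\]
This establishes the rate for all $p$ and $\alpha$. It remains to bring in
$\kappa_2$ when $\alpha=1$.

\smallskip
(c) Compete instead with the translated plane $\tau(\R^d)+r^2\bar q$, where
$\bar q=\int q\,d\lambda$. Applying \eqref{e:dist} to the level sets of the
bounded function $|q-\bar q|^2$, we get
\[
\|e\|_2^2\le\|f-r^2\bar q\|_2^2\le Ar^4\int|q-\bar q|^2\,d\lambda+o(r^4).
\]
Under $\lambda$ the vector $v$ is uniform in the unit ball, so
$\int v_i^2\,d\lambda=\frac1{d+2}$ and
$\int v_i^2v_k^2\,d\lambda=\frac{1+2\delta_{ik}}{(d+2)(d+4)}$. For a unit normal
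$w$ we have $\langle w,q\rangle=\frac12\sum_i\theta_iv_i^2$ in an eigenbasis of
$H_w$, with eigenvalues $\theta_i$. Hence
\begin{align*}
\int\langle w,q-\bar q\rangle^2\,d\lambda
&=\frac14\Big[\frac{(\Tr H_w)^2+2\|H_w\|_F^2}{(d+2)(d+4)}
-\frac{(\Tr H_w)^2}{(d+2)^2}\Big]\\
&=\frac{\|H_w\|_F^2-(\Tr H_w)^2/(d+2)}{2(d+2)(d+4)}
\le\frac{2\kappa_2^2}{d(d+1)} .
\end{align*}
The values of $q-\bar q$ lie in the span of the $d(d+1)/2$ normal vectors
$\partial_i\partial_kF(0)$, $i\le k$; this count is the one used in \cite{ACM}.
Summing over an orthonormal basis of the span gives
$\int|q-\bar q|^2\,d\lambda\le\kappa_2^2$. Together with (a), this proves (c).

\smallskip
(d) Choose $w$, and order the eigenvalues of $H_w$, so that
$|\theta_1|=2\kappa_1$. By the Cauchy--Schwarz inequality with weights
$3,1,\dots,1$,
\[
\frac{(\Tr H_w)^2}{d+2}\le\frac{\theta_1^2}3+\sum_{i>1}\theta_i^2
=\|H_w\|_F^2-\frac83\kappa_1^2 .
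\]
As $\frac{d(d+1)}{4(d+2)(d+4)}\ge\frac1{30}$, we obtain
$\kappa_2^2\ge\frac4{45}\kappa_1^2$. So
$21\kappa_1\le71\min(\kappa_1,\kappa_2)$, and (d) follows from (b).
\end{proof}

\subsection{The leading term}

\begin{proof}[Proof of Proposition \ref{p:lead}]
Keep the notation above and put $\Lambda=10\,dA$. The hypothesis is all that was
used for \eqref{e:affine}. Thus $L\phi$ is a uniquely determined affine
function, and $\sup_B|L\phi|\le\Lambda\|L\phi\|_2\le\Lambda\|\phi\|_2$. Let
\[
g:=F-LF=z-Lz=f-Lf,\qquad\text{so that}\quad\sup_B|g|\le(1+\Lambda)h .
\]
The map $Lz$ parametrizes an affine $d$-plane, so $\|e\|_2\le\|g\|_2$. As $L$
commutes with constant matrices, $e-Le=(I-P)g$. Using Pythagoras' theorem twice,
\[
\|Le\|_2^2=\|e\|_2^2-\|(I-P)g\|_2^2\le\|g\|_2^2-\|(I-P)g\|_2^2=\|Pg\|_2^2 .
\]
Since $e-g=Le-Pg$, it follows that $\sup_B|e-g|\le(1+\Lambda)\sup_B|Pg|$.

Let $T$ be the orthogonal projection onto $T_x\M$. The map $\ell$ in part (b)
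satisfies $\sup_B|\ell|\le2\Lambda h$, so
$\|(I-P)Dz(a)\|\le2\Lambda h/r=O(r^\alpha)$. Also $\|DF(a)\|=O(r^\alpha)$, and
therefore $\|(I-P)T\|_F=O(r^\alpha)$. Both $P$ and $T$ have rank $d$, so
\[
\|P(I-T)\|_F^2=d-\Tr(PT)=\|(I-P)T\|_F^2 .
\]
As $g=(I-T)g$, we conclude that $\sup_B|Pg|=O(r^\alpha h)=O(r^{1+2\alpha})$,
with constants depending only on $F$, $d$ and $A$. This is \eqref{e:lead}.

Finally, let $\alpha=1$ and let \eqref{e:dist} hold with $A=1$. Then
$\nu-\lambda\to0$ in total variation. The function $q-\bar q$ is even in $v$ and
has $\lambda$-mean zero, so it is orthogonal to affine functions in
$L^2(\lambda)$. By the normal equations in the variable $v$,
$L(q-\bar q)\to0$ uniformly on $B$. Hence
$g=f-Lf=r^2(q-\bar q)+o(r^2)$.
\end{proof}

\end{document}
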